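# VIFE: Measuring Value Function Inconsistency with the Optimal Amount of Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned dynamics model can be judged by its value function inconsistency: the mean squared gap between the behavior policy's value in the model and in the environment. We determine how much offline data is needed to measure this quantity. Suppose there are $S$ states and the data are independent transitions from a known discounted occupancy measure. For any sufficiently small fixed additive tolerance, measuring the inconsistency within a factor $\alpha$ takes $\Theta(S^{1-1/k})$ transitions, where $k\ge2$ is the least integer with

$$\left(\frac{1+\gamma^{(k-1)/2}}{1-\gamma^{(k-1)/2}}\right)^2\le\alpha .$$

We also find the exact exponent for stationary data and for trajectory segments of every length. The upper bound is attained by VIFE, a linear-time estimator that never learns the true value function. It rests on a spectral representation of the inconsistency that holds without reversibility. If the state distribution is unknown, the answer is $\Theta(S/\log S)$ for every factor.

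## 1 Introduction

Model-based offline reinforcement learning (RL) has to assess its models without interacting with the environment. Chen et al. (2025) propose to compare two value functions of the behavior policy $\mu$. One, $V_m^\mu$, is computed in the model. The other, $V_d^\mu$, is the fixed point of the empirical Bellman operator and stands in for the true value $V^\mu$. Their algorithm VIPO treats the mean squared difference as a measure of model quality and penalizes it during training.

This procedure estimates one number by first estimating a function on the whole state space. By definition, $V_d^\mu$ vanishes at unvisited states. With $o(S)$ transitions spread uniformly over $S$ states, the measured inconsistency is therefore $\|V_m^\mu\|^2+o(1)$, whatever the environment is. The usual cheaper substitute is the Bellman residual. At $\gamma=0.99$, under the discounted occupancy measure, it determines the inconsistency only up to a factor of about $1.6\times10^5$.

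We ask how much data is needed to measure the inconsistency within a prescribed factor. We answer this for every factor, discount and segment length, with bounds that match up to constants independent of $S$.

Our **V**alue **I**nconsistency **F**ork **E**stimator (VIFE) joins logged transitions at common states to form *forks*, which are pairs of trajectories with the same root. Each additional joint raises the exponent in the sample size, so forks must be as short as possible. Two rollouts of length $n$ would use $2n$ transitions. We show that $n+1$ transitions give the same factor, and that no estimator does better.

The result also gives the cost of ignoring trajectory structure. At $\gamma=0.99$, a factor-4 measurement takes order $\sqrt S$ long segments, but order $S^{219/220}$ independent transitions.

## 2 Related Work

**Value-based assessment of models.** Value-aware model learning (Farahmand et al., 2017) and value equivalence (Grimm et al., 2020) evaluate models through value functions. Chen et al. (2025) bound the error of the model that minimizes their penalized likelihood. Their bound contains an alignment bias, the inconsistency measured at the true model, for which no rate is given.

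**Bellman error and value error.** Baird (1995) estimates the squared Bellman residual from two successors of one state, which is the smallest fork. Fujimoto et al. (2022) show that this residual is a poor proxy for value error. Sutton and Barto (2018, §11.6) show that neither quantity is identifiable when states are aliased. Mou et al. (2020) and Amortila et al. (2023) find optimal approximation factors for *fitting* a linear value function. Like Mou et al., we hide signs in a large state space and control collisions in the sample. We know of no earlier determination of the factor attainable in *measuring* value error with sublinear data.

**Sublinear estimation.** The closest work in method is Kong and Valiant (2018). They estimate the residual variance of a regression from sublinear data, using U-statistics and polynomial approximation. Their operator is symmetric, as in classical moment bounds (Golub and Meurant, 2010), whereas ours need not even be normal. Exponents $1-1/k$ also arise from collisions in Rényi entropy estimation (Acharya et al., 2017). Fonteneau et al. (2013) join transitions into artificial trajectories. Our hard instances adapt the comparison of cycles of length $n$ and $2n$ used by Jin et al. (2023). For unknown state distributions we use the polynomial method of Jiao et al. (2015) and Wu and Yang (2016).

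## 3 Preliminaries

### 3.1 Offline Data

Consider a Markov decision process with $S$ states, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. As in Chen et al. (2025), the reward and next state may have any joint law. The behavior policy $\mu$ induces a state transition matrix $P$ and a value function $V^\mu$.

The dataset consists of $N$ independent *segments*. Each starts at a state drawn from $\nu$ and follows $\mu$ for $h$ transitions. Our estimators ignore the actions, and our lower bounds use a single action.

**Assumption 3.1 (On-policy data).** For a known $\beta\in(\gamma^2,1]$, we have $\beta\,\nu P\le\nu$ coordinatewise. We write $\kappa=\gamma/\sqrt\beta<1$.

The case $\beta=1$ says that $\nu$ is stationary. The case $\beta=\gamma$ says that $\nu$ is the discounted occupancy measure $d_\mu$ of some initial distribution, namely $\rho_0=(\nu-\gamma\nu P)/(1-\gamma)$. The data model of Chen et al. is thus $h=1$ and $\kappa=\sqrt\gamma$.

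Norms and inner products are taken in $L^2(\nu)$. The support of $\nu$ is closed under $P$, and Jensen's inequality shows that $A:=\sqrt\beta\,P$ has norm at most one.

### 3.2 Measuring Value Function Inconsistency

A model with rewards in $[-1,1]$ is fixed independently of the dataset. The estimator is given the model and its value function $V_m^\mu$. The target is

$$\mathcal L=\|V^\mu-V_m^\mu\|^2 .$$

This is the large-sample limit of the VIPO penalty under the data weighting used in its analysis and implementation. Corollary 4.6 treats the weighting by $\rho_0$.

An *$(\alpha,\varepsilon)$-estimator* outputs a number $\widehat{\mathcal L}$ such that, on every instance satisfying Assumption 3.1,

$$\Pr\big[\mathcal L-\varepsilon\le\widehat{\mathcal L}\le\alpha\mathcal L+\varepsilon\big]\ge 2/3 .$$

Constants $c,C$ may depend on $\gamma,\beta,h,\alpha$, but not on $S$ or $N$.

## 4 Our Method

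### 4.1 The Reflected Series

Let $\delta=r+\gamma V_m^\mu(s')-V_m^\mu(s)$ be the temporal difference (TD) error of a real transition, and let $b(s)=\mathbb E[\delta\mid s]$. Then $|\delta|\le2/(1-\gamma)$ and $V^\mu-V_m^\mu=(I-\kappa A)^{-1}b$. Hence

$$\mathcal L=\sum_{t\ge0}\kappa^tM_t,\qquad M_t=\sum_{i+j=t}\langle A^ib,A^jb\rangle .$$

Although $A$ need not be normal, these sums are the moments of a positive measure. Let $U_t$ denote the Chebyshev polynomials of the second kind.

**Proposition 4.1 (Spectral representation).** There is a finite positive measure $\sigma$ on $[-1,1]$ such that

$$M_t=\int U_t\,d\sigma\quad(t\ge0),\qquad \mathcal L=\int\frac{d\sigma(x)}{1-2\kappa x+\kappa^2}.$$

If only $M_0,\dots,M_{n-1}$ are available, we replace the later terms by their mirror images:

$$\mathcal L_n:=\sum_{t=0}^{2n-2}\kappa^t\,M_{\min(t,\;2n-2-t)} .\tag{1}$$

**Proposition 4.2 (Reflection bound).** For every $n\ge1$,

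$$(1-\kappa^n)^2\,\mathcal L\le\mathcal L_n\le(1+\kappa^n)^2\,\mathcal L .$$

So $n$ moments determine $\mathcal L$ within the factor

$$\alpha_n:=\left(\frac{1+\kappa^n}{1-\kappa^n}\right)^2 .$$

The case $n=1$ is the classical Bellman residual bound.

### 4.2 Estimating Moments with Forks

We have $M_t=\beta^{t/2}\sum_{i+j=t}c_{ij}$, where $c_{ij}=\langle P^ib,P^jb\rangle$. To draw an *$(i,j)$-fork*, sample a root from $\nu$ and run two independent trajectories from it, with $i+1$ and $j+1$ transitions. If $\delta,\delta'$ are the TD errors of their last transitions, then $c_{ij}=\mathbb E_{\rm fork}[\delta\delta']$.

Cut the first branch, and then the second, into consecutive pieces of at most $h$ transitions. This takes

$$q=\lfloor i/h\rfloor+\lfloor j/h\rfloor+2$$

pieces. Given segments $z_1,\dots,z_q$ with initial states $y_1,\dots,y_q$, use a prefix of $z_t$ as piece $t$. The segments *fit* if the first piece of the second branch starts at $y_1$, and every other piece $t\ge2$ starts where piece $t-1$ ends. For weight functions $w_2,\dots,w_q$ on the states, put

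$$\psi(z_1,\dots,z_q)=\mathbf 1\{\text{fit}\}\;\delta\delta'\prod_{t=2}^q w_t(y_t).$$

Take $q$ disjoint batches of $N'$ segments each. Let $\hat c_{ij}$ be the average of $\psi$ over all tuples with $z_t$ in batch $t$.

**Proposition 4.3 (Fork statistics).** Let $u_t=\nu w_t$. Suppose $|u_t|\le B$ and $|w_t|\le B\Lambda$ everywhere, with $B,\Lambda\ge1$. Then

$$\mathbb E\,\hat c_{ij}=\mathbb E_{\rm fork}\Big[\delta\delta'\prod_{t=2}^qu_t(y_t)\Big],\qquad \operatorname{Var}\hat c_{ij}\le CB^{2q}\sum_{l=1}^q\frac{\Lambda^{l-1}}{(N')^{l}},$$

where $C$ depends only on $\gamma,\beta,i,j$. Under the fork law, each $y_t$ has distribution at most $C\nu$.

### 4.3 Sample Complexity Theorems

Fix $\alpha>1$, and let $k\ge2$ be the least integer with $\alpha_{(k-1)h}\le\alpha$. Explicitly,

$$k=1+\left\lceil\frac{1}{h\log(1/\kappa)}\,\log\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\right\rceil .\tag{2}$$

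**Theorem 4.4 (Exact exponent).** Suppose $\nu$ is known.

(a) For every $\varepsilon\in(0,1)$, Algorithm 1 is an $(\alpha,\varepsilon)$-estimator when $N\ge C\varepsilon^{-2}S^{1-1/k}$.

(b) There are constants $c,\varepsilon_0>0$ such that, for all large $S$, no $(\alpha,\varepsilon_0)$-estimator exists with $N\le cS^{1-1/k}$.

The best attainable factor is therefore a step function of $\log N/\log S$. No finite factor is attainable below $\sqrt S$. Throughout the range $S^{1-1/k}\ll N\ll S^{1-1/(k+1)}$, the best factor is exactly $\alpha_{(k-1)h}$.

*Table 1. Order of the optimal number of segments, from Eq. (2), for $\gamma=0.99$ and $\nu=d_\mu$.*

| Factor $\alpha$ | $h=1$ | $h=10$ | $h=1000$ |
|---|---|---|---|
| $10^4$ | $S^{4/5}$ | $S^{1/2}$ | $S^{1/2}$ |
| $100$ | $S^{40/41}$ | $S^{4/5}$ | $S^{1/2}$ |
| $4$ | $S^{219/220}$ | $S^{22/23}$ | $S^{1/2}$ |

The polynomial savings depend on knowing $\nu$. Without that knowledge, exactly a logarithmic saving remains.

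**Theorem 4.5 (Unknown state distribution).** Suppose $\nu$ is unknown. For every $\alpha>1$ and every sufficiently small fixed $\varepsilon>0$, the least $N$ admitting an $(\alpha,\varepsilon)$-estimator is $\Theta(S/\log S)$. The constants may depend on $\varepsilon$.

The proof of Theorem 4.4 also covers additive estimation under the initial distribution.

**Corollary 4.6.** Suppose $\rho_0$ and $\nu=d_\mu$ are known. For small fixed $\varepsilon$, estimating $\mathbb E_{\rho_0}[(V^\mu-V_m^\mu)^2]$ within $\pm\varepsilon$ takes $\Omega(S^{1-1/k_-})$ and $O(S^{1-1/k_+})$ segments, where

$$k_\pm=(1+o(1))\,\frac{\log(1/\varepsilon)}{h\log(1/\gamma)}\qquad\text{as }\varepsilon\to0 .$$

### 4.4 Algorithm

> **Algorithm 1: VIFE**
>
> **Require:** $N$ segments, $V_m^\mu$, $\nu$, factor $\alpha$, tolerance $\varepsilon$.
>
> 1. Compute $k$ from Eq. (2) and set $n=(k-1)h$.
> 2. Split the data into $k$ batches of size $N'=\lfloor N/k\rfloor$.
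> 3. Let $\xi$ be a small constant multiple of $\varepsilon$. Set $w_t(s)=1/\nu(s)$ if $\nu(s)\ge\xi/S$, and $w_t(s)=0$ otherwise.
> 4. Compute $\hat c_{ij}$ for all $i+j<n$. Substitute these into Eq. (1) to obtain $\widehat{\mathcal L}_n$.
> 5. Return $\widehat{\mathcal L}_n/(1-\kappa^n)^2$.

**Remark.** Step 4 does not enumerate tuples. Process each branch from its tip to its root, keeping a table of partial sums indexed by the initial state of the current piece. For fixed $k$ and $h$, this takes $O(N)$ arithmetic operations and table lookups.

## 5 Conclusion

Value function inconsistency can be measured from too few samples to visit most states. When the state distribution is known, Eq. (2) gives the exact exponent for every factor. With independent transitions and a fixed factor, the exponent is $1-\Theta(1-\gamma)$. With segments a suitable multiple of the effective horizon in length, it is $1/2$. Any method that does better must use additional assumptions about the environment.

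# Appendix

## A Proof of the Theorems

### Proof of Theorem 4.4(a)

If $i+j<n=(k-1)h$, then $q\le\lfloor(n-1)/h\rfloor+2=k$, so there are enough batches. Apply Proposition 4.3 with $B=1$ and $\Lambda=S/\xi$.

Here $u_t$ is the indicator of a set whose complement has $\nu$-mass at most $\xi$. Each $\hat c_{ij}$ therefore has bias at most $C\xi$. If $N'\ge\xi^{-2}S^{1-1/k}$, then for $1\le l\le k$,

$$\Lambda^{l-1}/(N')^l\le \xi^{l+1}S^{l/k-1}\le\xi^2 .$$

So each $\hat c_{ij}$ has mean squared error at most $C\xi^2$.

The output is a fixed linear combination of these statistics. For $\xi=c\varepsilon$, Markov's inequality puts it within $\varepsilon$ of $\mathcal L_n/(1-\kappa^n)^2$ with probability at least $2/3$. By Proposition 4.2, this number lies in $[\mathcal L,\alpha_n\mathcal L]$, and $\alpha_n\le\alpha$. ∎

### Proof of Theorem 4.4(b)

We use a model with zero rewards, so $V_m^\mu=0$. First assume $k\ge3$. In this proof put $n=(k-2)h$. By minimality of $k$, we have $\alpha_n>\alpha$.

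**Step 1: Two small chains.** Fix a sign $\omega\in\{+1,-1\}$. A *type* is a vector $x=(x_0,\dots,x_{n-1})\in\{\pm1\}^n$, extended to all integer indices by $x_{j+n}=\omega x_j$. The shift $(\mathsf{sh}\,x)_j=x_{j+1}$ permutes the types. For uniform $x$ and either sign $\omega$, any $n$ consecutive coordinates are independent fair signs.

There are $J$ layers $\ell=0,\dots,J-1$, with indices taken modulo $J$. Layer $\ell$ has mass $\pi_\ell\propto\beta^\ell$ and reward scale $a_\ell=\beta^{(J-1-\ell)/2}\le1$. Fix $\eta\in(0,1)$. From $(\ell,x)$ the chain makes one of two moves:

- With probability $1-\eta$, it *shifts*: the reward is $0$ and the next state is $(\ell+1,\mathsf{sh}\,x)$.
- With probability $\eta$, it *emits*: the reward is $a_\ell x_0$ and the next state is $(\ell+1,x')$ with $x'$ uniform.

Call this kernel $K_\ell(r,x'\mid x)$. The uniform law on types is preserved and gives mean reward zero. The expected value after an emission is therefore zero, and

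$$V(\ell,x)=\eta\sum_{j\ge0}\gamma^j(1-\eta)^j a_{\ell+j}\,x_j .$$

Let $\mathcal L^\omega=\sum_\ell\pi_\ell\,\mathbb E_xV(\ell,x)^2$ and $\zeta=\kappa(1-\eta)$. The ratio $\gamma^ja_{\ell+j}/a_\ell$ equals $\kappa^j$ for $j<J-\ell$, and lies in $[0,\kappa^j]$ otherwise. Hence

$$\frac{V(\ell,x)}{\eta a_\ell}=\frac{1}{1-\omega\zeta^n}\sum_{j<n}\zeta^jx_j+O(\kappa^{J-\ell}),\tag{3}$$

with no error term when $\beta=1$. Since $\pi_\ell a_\ell^2$ does not depend on $\ell$,

$$\frac{\mathcal L^+}{\mathcal L^-}\longrightarrow\left(\frac{1+\zeta^n}{1-\zeta^n}\right)^2\qquad(J\to\infty).$$

The limit tends to $\alpha_n$ as $\eta\to0$. Fix $\eta$ and $J$ so that $\mathcal L^+>\alpha\mathcal L^-$, and set $\varepsilon_0=(\mathcal L^+-\alpha\mathcal L^-)/3$.

**Step 2: Hiding the types.** Put $R=\lfloor S/J\rfloor$ states in each layer, with $\nu(s)=\pi_\ell/R$ in layer $\ell$. Leftover states have mass zero and are unreachable. The layers and $\nu$ are public and do not depend on $\omega$.

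Give each state an independent uniform hidden type $\tau_s$. Let $f_\ell(x)$ be the fraction of layer $\ell$ that has type $x$, and let $\Delta=\max_{\ell,x}|f_\ell(x)-2^{-n}|$. Hoeffding's inequality gives

$$\Pr[\Delta>t]\le Ce^{-2Rt^2}.\tag{4}$$

Suppose $\Delta\le\eta2^{-n-1}$. Then $e_\ell(x):=f_\ell(x)-(1-\eta)2^{-n}$ is positive and sums to $\eta$. Define a law on triples $(x,r,x')$ by

$$\Gamma_\ell(x,0,\mathsf{sh}\,x)=(1-\eta)2^{-n},\qquad \Gamma_\ell(x,a_\ell x_0,x')=e_\ell(x)\,e_{\ell+1}(x')/\eta .$$

Its first and last marginals are $f_\ell$ and $f_{\ell+1}$. For $s$ in layer $\ell$ and $s'$ in layer $\ell+1$, let the environment be

$$P_\tau(r,s'\mid s)=\frac{\Gamma_\ell(\tau_s,r,\tau_{s'})}{R\,f_\ell(\tau_s)\,f_{\ell+1}(\tau_{s'})}.$$

If $\Delta>\eta2^{-n-1}$, let the environment instead move uniformly to the next layer with zero reward.

In both cases the uniform law on each layer is mapped to the uniform law on the next. Since $\beta\pi_{\ell-1}\le\pi_\ell$ for all $\ell$ modulo $J$, Assumption 3.1 holds.

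For small $\Delta$, the layer and type form a Markov chain on a fixed finite set, with kernel $K(1+O(\Delta))$. Thus $\mathcal L\to\mathcal L^\omega$ in probability as $S\to\infty$.

**Step 3: A product form for the likelihood.** Let $Q_\tau$ be the law of one segment. Let $\tilde Q_\tau$ be the measure obtained from it by replacing $P_\tau$ with the unnormalized kernel

$$\tilde P_\tau(r,s'\mid s)=2^nK_\ell(r,\tau_{s'}\mid\tau_s)/R .$$

The total mass of $\tilde Q_\tau$ is

$$Z=\mathbb E\prod_{t=0}^h2^nf_{\ell_t}(X_t),$$

where $(\ell_t,X_t)$ is the small chain started with $\ell_0\sim\pi$ and $X_0$ uniform. Each $X_t$ is uniform given $\ell_t$, so the terms linear in $2^nf-1$ vanish. Hence $Z=1+O(\Delta^2)$.

When $\Delta$ is below a small constant, $Q_\tau=(1+O(\Delta))\,\tilde Q_\tau/Z$ pointwise. The squared Hellinger distance between $Q_\tau$ and $\tilde Q_\tau/Z$ is then $O(\Delta^2)$. It is subadditive over products, so

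$$\|Q_\tau^{\otimes N}-\tilde Q_\tau^{\otimes N}\|_1\le C\sqrt N\Delta+|Z^N-1|\le C\sqrt N\Delta+e^{CN\Delta^2}-1 .$$

For larger $\Delta$ the same bound holds after increasing $C$, because the left side is at most $1+Z^N$.

Put $\mathbb P^\omega=\mathbb E_\tau Q_\tau^{\otimes N}$ and $\tilde{\mathbb P}^\omega=\mathbb E_\tau\tilde Q_\tau^{\otimes N}$. Since $N=o(S)$, Eq. (4) gives

$$\|\mathbb P^\omega-\tilde{\mathbb P}^\omega\|_1=o(1).\tag{5}$$

**Step 4: The dataset is usually a forest.** View the $Nh$ transitions as edges of an undirected multigraph on the states. Call the dataset *good* if this graph is a forest and each component contains at most $k-1$ segments. Loops and parallel edges count as cycles.

Fix $\tau$ and $j\le k$ segments, and reveal their $j(h+1)$ states in order. Each takes any given value with conditional probability at most $C/S$. The probability that at least $d$ of them repeat an earlier one is therefore at most $C/S^d$.

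A component with at least $k$ segments contains a connected union of exactly $k$ segments, which has at least $k-1$ repeats. A component with $j<k$ segments that is not a tree has at most $jh$ vertices, hence at least $j$ repeats. A union bound gives

$$\mathbb P^\omega[\text{not good}]\le C\big(N^k/S^{k-1}+N/S\big).\tag{6}$$

**Step 5: $\tilde{\mathbb P}^+$ and $\tilde{\mathbb P}^-$ agree on good datasets.** Up to a factor independent of $\omega$, the mass of a dataset is the probability over $\tau$ of the following constraints:

- $\tau_{s'}=\mathsf{sh}\,\tau_s$ for each shift edge $s\to s'$;
- $(\tau_s)_0=\operatorname{sign}r$ for each emission of reward $r$ from $s$.

Delete the emission edges, and call the remaining trees *clusters*. Constraints in different clusters are independent.

In a cluster with $g$ edges, assign integer heights $\mathrm{ht}(s)$ that increase by one along every shift. The shift constraints hold with probability $2^{-ng}$. Given these constraints, $\tau_s=\mathsf{sh}^{\mathrm{ht}(s)}x$ for a uniform type $x$. An emission from $s$ then prescribes the coordinate $x_{\mathrm{ht}(s)}$. By Step 1, it suffices to show that the heights of emitting vertices in a cluster differ by less than $n$.

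Suppose $s$ and $\bar s$ emit at heights $0$ and $d\ge1$. The cluster is connected, so it has a shift edge from height $j$ to $j+1$ for each $0\le j<d$. Together with the emission from $\bar s$, these are $d+1$ distinct transitions.

Consider a segment that emits from $s$. Since the graph is a forest, this segment meets the cluster in a single directed path, which ends at $s$. It thus visits the cluster only at heights at most $0$, and contains none of the $d+1$ transitions. They all belong to the at most $k-2$ other segments of the component. Hence $d+1\le(k-2)h=n$, as required.

**Step 6: Conclusion.** Take $N\le cS^{1-1/k}$ with $c$ small. Eqs. (5)–(6) and Step 5 give $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le1/4$ for large $S$.

An $(\alpha,\varepsilon_0)$-estimator would exceed $(\mathcal L^++\alpha\mathcal L^-)/2$ with probability at least $2/3-o(1)$ under $\mathbb P^+$, and at most $1/3+o(1)$ under $\mathbb P^-$. This is a contradiction.

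**The case $k=2$.** Let the first environment be the one above with $n=1$, $\omega=+1$, $J=1$ and $\eta=1/2$. Let the second multiply each reward by an independent fair sign. Then $\mathcal L^+>0=\mathcal L^-$, and Steps 2–4 apply to both environments.

In a good dataset every component is a single segment, so each cluster has at most one emission. Its sign contributes a factor $1/2$ in both environments. The conclusion of Step 5 holds, and Step 6 finishes the proof. ∎

### Proof of Theorem 4.5

**Lower bound.** Let $p_0$ be uniform on the states. We use the lower bound for tolerant uniformity testing (Valiant and Valiant, 2011; Canonne et al., 2022). It states that there is a constant $d_0>0$ such that, for each fixed $d_1\in(0,d_0)$, distinguishing $\mathrm{TV}(p,p_0)\le d_1$ from $\mathrm{TV}(p,p_0)\ge d_0$ requires $\Omega(S/\log S)$ samples from $p$.

Let $\nu=(p+p_0)/2$. At state $s$, give reward $\pm1$ with mean $(p-p_0)(s)/(p+p_0)(s)$, and draw the next state independently from $\nu$. Then $\nu$ is stationary.

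To sample a state and its reward, toss a fair coin. Either draw from $p$ and give reward $+1$, or draw from $p_0$ and give reward $-1$. A segment thus costs at most $h+1$ samples from $p$.

The mean reward under $\nu$ is zero, so $V^\mu=(p-p_0)/(p+p_0)$. Consequently $|V^\mu|\le1$ and $\mathbb E_\nu|V^\mu|=\mathrm{TV}(p,p_0)$. With $V_m^\mu=0$, this gives

$$\mathrm{TV}(p,p_0)^2\le\mathcal L\le\mathrm{TV}(p,p_0).$$

An $(\alpha,\varepsilon)$-estimator therefore solves the testing problem whenever $\alpha d_1+2\varepsilon<d_0^2$.

**Upper bound.** We run Algorithm 1 with estimated weights. It suffices to estimate each $c_{ij}$ within $C\xi$ with probability $1-o(1)$, for any fixed $\xi\in(0,1/2)$. Put

$$N'=\lceil C_2S/\log S\rceil,\qquad\lambda=C_1\log S/N',\qquad D=\lceil c\log S\rceil,\qquad B=12^D .$$

Choose $c<1$ so that $B^{2k}=O(\sqrt S)$. Then take $C_1$ large in terms of $\xi$, and finally take $C_2$ so large that $S\lambda/D^2\le\xi$.

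*Weights.* Let $\hat\nu$ be the empirical law of $N'$ additional initial states. Call $s$ *heavy* if $\hat\nu(s)\ge\lambda/2$, and *light* otherwise. By Chernoff bounds, with probability $1-o(1)$, all heavy states satisfy $|\nu/\hat\nu-1|\le\xi$ and all light states satisfy $\nu\le\lambda$. Fix such a $\hat\nu$. On heavy states set $w_t=1/\hat\nu$.

For light states, let $T_D$ be the Chebyshev polynomial of the first kind. Define the polynomial $g(y)=\sum_{l<D}g_ly^l$ by

$$1-y\,g(y)=\frac{1-T_D(1-2y)}{2D^2y}.$$

At $y=\sin^2\phi$, the right side equals $\sin^2(D\phi)/(D^2\sin^2\phi)$. It therefore lies between $0$ and $\min\{1,1/(D^2y)\}$ for $y\in[0,1]$. Also $\sum_l|g_l|\le T_D(3)\le6^D$.

For each $t\le k$, draw a fresh $\mathrm{Poisson}(N')$ number of initial states, with counts $X_{t,s}$. This uses at most $2kN'$ segments with probability $1-o(1)$. Writing $(X)_l$ for the falling factorial, set

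$$w_t(s)=\frac1\lambda\sum_lg_l\,\frac{(X_{t,s})_l}{(N'\lambda)^l}\qquad(s\text{ light}).$$

These weights are independent across $(t,s)$.

*Bias.* On light states, $\bar u:=\mathbb Eu_t$ equals $y\,g(y)$ at $y=\nu(s)/\lambda$. Hence $0\le\bar u\le2$ everywhere, and

$$\sum_s\nu(s)\,|1-\bar u(s)|\le\xi+S\lambda/D^2\le2\xi .$$

By Proposition 4.3 and independence over $t$, we get $|\mathbb E\hat c_{ij}-c_{ij}|\le C\xi$.

*Fluctuation due to the weights.* For $X\sim\mathrm{Poisson}(a)$,

$$\mathbb E(X)_l^2=\sum_{d}\binom ld^2d!\,a^{2l-d}\le a^l(a+l)^l .$$

Here $a,l\le N'\lambda$, so Minkowski's inequality gives $\mathbb E\,u_t(s)^2\le(6^D2^{D/2})^2\le B^2$ on light states. The bound $B^2$ is immediate on heavy states.

Take two independent forks $y,y'$. Over the random weights, the products $\prod_tu_t(y_t)$ and $\prod_tu_t(y'_t)$ are independent unless $y_t=y_t'$ is a light state for some $t$. That event has probability at most $C\lambda$, and on it the covariance is at most $B^{2k}$ in absolute value. Therefore

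$$\operatorname{Var}\big(\mathbb E[\hat c_{ij}\mid w]\big)\le CB^{2k}\lambda=o(1).$$

*Fluctuation due to the segments.* With probability $1-o(1)$, every light count is at most $2N'\lambda$. Then $|u_t|\le B$ and $|w_t|\le B/\lambda$ everywhere. Proposition 4.3 with $\Lambda=1/\lambda\le N'$ gives

$$\operatorname{Var}(\hat c_{ij}\mid w)\le CB^{2k}/N'=o(1).$$

Two applications of Chebyshev's inequality finish the proof. ∎

### Proof of Corollary 4.6

The target equals $\sum_{i,j}\gamma^{i+j}\,\mathbb E_{\rho_0}[(P^ib)(P^jb)]$. Since $b$ is bounded, the terms with $i+j\ge n$ contribute $O(n\gamma^n)$. This is below $\varepsilon/2$ for some $n=(1+o(1))\log(1/\varepsilon)/\log(1/\gamma)$.

Estimate the remaining terms as in Theorem 4.4(a), multiplying $\delta\delta'$ by $\rho_0(y_1)/\nu(y_1)\le1/(1-\gamma)$. The proof of Proposition 4.3 uses only that this product is bounded. The forks have at most $k_+=1+\lceil n/h\rceil$ pieces.

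For the lower bound, use the instances of Theorem 4.4(b) with $\beta=J=1$ and $\eta=1/(n+1)$. Then $\nu$ is stationary, and we take $\rho_0=\nu=d_\mu$. Eq. (3) is exact and gives

$$\mathcal L^+-\mathcal L^-\ge4\eta^2\zeta^n\ge\frac{4\gamma^n}{e(n+1)^2}.$$

Let $n$ be the largest multiple of $h$ for which the right side exceeds $3\varepsilon$. It has the same asymptotics as above. Steps 2–6, with the threshold $(\mathcal L^++\mathcal L^-)/2$, give the lower bound with $k_-=n/h+2$. ∎

## B Proof of Propositions

### Proof of Proposition 4.1

We use the following theorem of Robertson (1935). Let $f$ be analytic on the unit disk, with real coefficients, $f(0)=0$ and $f'(0)=1$. If $\operatorname{Im}f(z)$ always has the sign of $\operatorname{Im}z$, then for some probability measure $\sigma$,

$$f(z)=\int_{-1}^1\frac{z\,d\sigma(x)}{1-2xz+z^2}.$$

Assume $b\ne0$, and work in real orthonormal coordinates. For $|z|<1$, let

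$$F(z)=\sum_tM_tz^t=b^\top(I-zA^\top)^{-1}(I-zA)^{-1}b .$$

For $z\ne0$, we have $zF(z)=b^\top G^{-1}b$, where

$$G=z^{-1}I+zAA^\top-(A+A^\top).$$

Put $y=G^{-1}b\ne0$. Since $b$ is real, $zF(z)=y^*G^*y$. Therefore

$$\operatorname{Im}\big(zF(z)\big)=\operatorname{Im}z\cdot\big(|z|^{-2}\|y\|^2-\|A^\top y\|^2\big).$$

The last factor is positive because $\|A\|\le1$.

Apply Robertson's theorem to $zF(z)/M_0$ and rescale the measure. This gives $F(z)=\int(1-2xz+z^2)^{-1}d\sigma(x)$. Setting $z=\kappa$ proves the formula for $\mathcal L$. The expansion $(1-2xz+z^2)^{-1}=\sum_tU_t(x)z^t$ proves the formula for $M_t$. ∎

### Proof of Proposition 4.2

Write $x=\cos\phi$, so that $U_d(x)=\sum_{l=0}^de^{\mathrm i(d-2l)\phi}$. Among pairs $0\le j,j'<n$ with $j+j'=t$, the difference $j-j'$ runs through $-d,-d+2,\dots,d$, where $d=\min(t,2n-2-t)$. Hence

$$\sum_{t=0}^{2n-2}\kappa^tU_{\min(t,\,2n-2-t)}(x)=\Big|\sum_{j<n}\kappa^je^{\mathrm ij\phi}\Big|^2=\frac{|1-\kappa^ne^{\mathrm in\phi}|^2}{1-2\kappa x+\kappa^2}.$$

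The numerator lies between $(1-\kappa^n)^2$ and $(1+\kappa^n)^2$. Integrate against the positive measure of Proposition 4.1. ∎

### Proof of Proposition 4.3

Let $Q$ be the law of a segment. Generate a fork piece by piece, drawing a full segment from each required initial state. The resulting law has density $\mathbf 1\{\text{fit}\}/\prod_{t\ge2}\nu(y_t)$ with respect to $Q^{\otimes q}$. This proves the formula for the mean, and shows that $\mathbb E|\psi|\le CB^{q}$.

Under the fork law, $y_t\sim\nu P^d$ for some $d\le i+j$. Assumption 3.1 gives $\nu P^d\le\beta^{-d}\nu$.

For nonempty $I\subseteq\{1,\dots,q\}$, let $\psi_I=\mathbb E[\psi\mid z_t,\ t\in I]$. Two tuples whose indices agree exactly in the positions $I$ have covariance $\operatorname{Var}\psi_I$. Such pairs make up at most a fraction $(N')^{-|I|}$ of all pairs. Thus

$$\operatorname{Var}\hat c_{ij}\le\sum_{I\ne\emptyset}\frac{\mathbb E\psi_I^2}{(N')^{|I|}}\le\mathbb E|\psi|\sum_{I\ne\emptyset}\frac{\|\psi_I\|_\infty}{(N')^{|I|}}.$$

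It remains to bound $\|\psi_I\|_\infty$. After bounding $|\delta\delta'|$ by a constant, we have one factor for each $t\ge2$, namely $|w_t(y_t)|$ times the indicator that $y_t$ is the required state. This factor depends only on $z_1,\dots,z_t$.

Let $t_0=\min I$, and remove the factors in the order $t=q,q-1,\dots,t_0+1$. If $t\in I$, bound the factor by $B\Lambda$. If $t\notin I$, integrate over $z_t$, which gives at most $\max_s\nu(s)|w_t(s)|\le B$.

If $t_0=1$, no factors remain. Otherwise, let $s$ be the initial state of $z_{t_0}$. Integrating over $z_1,\dots,z_{t_0-1}$ gives at most

$$B^{t_0-2}\,\Pr\nolimits_{\rm fork}[y_{t_0}=s]\;|w_{t_0}(s)|\le CB^{t_0-1}.$$

Hence $\|\psi_I\|_\infty\le CB^{q}\Lambda^{|I|-1}$, and the variance bound follows. ∎

## C Limitation

The bounds are sharp in $S$ when the other parameters are fixed. We have not optimized the dependence on $\varepsilon$ or $k$, and the constants grow quickly with $k$. Table 1 therefore reports exponents and should not be read as practical sample sizes. We report no experiments.

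The model must be independent of the data used to assess it, for example through a held-out split. The lower bounds assume no structure on $V^\mu$, so they do not apply when a small function class is known to contain it.
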